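# Greedy-Quality Set Covers For Disk-Resident Datasets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greedy algorithm for Set Cover is expensive when the input lives on disk. Known disk-friendly substitutes save I/O by weakening its guarantee by a constant factor. We show that this loss can be avoided.

Consider an unweighted instance with $n$ items, total size $N$ and largest set size $\Delta\ge2$, stored in blocks of $B$ words. Given $O(n)$ bits and $O(\log\Delta)$ blocks of memory, our deterministic algorithm takes $O(N)$ time and $O(N/B)$ I/Os, which is within a constant factor of reading the input. Its approximation ratio is at most
$$\min\{H_\Delta-\tfrac17,\ \ln n-\ln\ln n+3\},$$
where $H_\Delta$ is the $\Delta$th harmonic number. If only $M=\Omega(B\log\Delta)$ words of memory are available, the same ratio costs $O(\frac NB\max\{1,\log_{M/B}\frac nB\})$ I/Os. This is optimal among comparison-based $O(\log n)$-approximations once $N$ exceeds a suitable multiple of $n\log^2 n$.

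**Keywords:** set cover, greedy heuristic, external memory

## 1. INTRODUCTION

Placing facilities, selecting documents and summarizing data by rules all lead to the same task: given many sets, choose as few as possible that together contain every item. This is Set Cover. The usual method is the greedy one, which keeps taking a set with the most uncovered items. Its ratio is at most $H_\Delta=1+\frac12+\dots+\frac1\Delta$ [15, 17], and its worst-case ratio on $n$ items is $\ln n-\ln\ln n+\Theta(1)$ [19].

On disk, finding the best set at every step is costly. The Disk-Friendly Greedy (DFG) algorithm of Cormode, Karloff and Wirth [10] settles for a set within a factor $p>1$ of the best. They prove a ratio of $1+p\ln n$ with
$$O\left(\Big(1+\frac1{p-1}\Big)\frac NB+\log_p\Delta\right)$$
I/Os. This forces a choice. A fixed $p$ gives a cost of $O(1)$ scans, but the wrong leading constant in the ratio. A ratio of $\ln n+O(1)$ calls for $p=1+O(1/\log n)$, and then the bound grows to order $\log n$ scans. We obtain the lower cost and the better ratio together.

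**Our Contributions.** All our algorithms are deterministic. Below, $\varepsilon>0$ is any constant.

- We give each set its own schedule of inspections, which becomes finer as the set shrinks. This yields ratio $H_\Delta+\varepsilon$, an *additive* loss, in $O(N/(\varepsilon B))$ I/Os, even for weighted sets. The memory used is $n$ bits and $O(\log(2\Delta W))$ blocks, where $W$ is the ratio of the largest weight to the smallest (Theorem 1).
- For unweighted sets with $\Delta\ge2$, we go below the harmonic bound. The ratio is at most $H_\Delta-\frac16+\varepsilon$, and also at most $\ln n-\ln\ln n+3$. The cost is $O(N)$ time and $O(N/B)$ I/Os, with $O(n)$ bits and $O(\log\Delta)$ blocks of memory (Theorem 2).
- We dispense with the per-item bits. Given just the logarithmic number of blocks, both algorithms run in $O(\lambda N/B)$ I/Os, where $\lambda=\max\{1,\log_{M/B}(n/B)\}$ and $M$ is the memory size (Theorem 3). Hence $M\ge Bn^{\Omega(1)}$ already gives the scan bound for unweighted sets.
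- We show that a comparison-based $\alpha$-approximation needs $\Omega(\lambda N/B)$ I/Os when $N\ge4\alpha n\log_2n$ (Theorem 4).

**Outline of the paper.** Section 2 fixes the model and shows why a better analysis of DFG would not suffice. Section 3 presents and analyzes the new algorithm, and Section 4 improves its final steps. Section 5 treats small memories. Section 6 gives extensions, and Section 7 concludes.

### 1.1 Prior work

Besides DFG, the closest work is that of Blelloch, Simhadri and Tangwongsan [6]. They remove the assumption that the items fit in memory, at the I/O cost of sorting the input. Their algorithm is randomized, and it too multiplies the greedy bound by $1+\varepsilon$. It is also parallel and cache-oblivious, which we do not claim for ours. Lim, Moffat and Wirth [16] study exact greedy and find a lazy implementation fast in practice, despite its higher worst-case cost. We know of no published algorithm with ratio $(1+o(1))\ln n$ and $O(N/B)$ I/Os in the setting of DFG.

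The streaming version, in which the input can be reread but not rewritten, goes back to Saha and Getoor [18]. Chakrabarti and Wirth [7] show that a logarithmic ratio in $\tilde O(n)$ space then takes $\Omega(\log n/\log\log n)$ passes. Assadi and Sundaresan [5] recently gave nearly tight tradeoffs for larger space. Writing to disk is therefore essential to our bounds.

With random access, one can beat $H_\Delta$ on unweighted instances. Goldschmidt, Hochbaum and Yu [14] reach $H_\Delta-\frac16$ by finishing with a maximum matching, an idea we use in Section 4. Local search gives $H_\Delta-\frac12$ [12], and about $H_\Delta-0.64$ for large $\Delta$ [13]. These algorithms come with no comparable I/O bound, and we do not match the last two constants. Unless P = NP, no polynomial-time algorithm has ratio $(1-\delta)\ln n$ for a constant $\delta>0$ [11].

## 2. TECHNICAL BACKGROUND

### 2.1 The Set Cover problem

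The input is a list of nonempty sets $S_1,\dots,S_m$, possibly with repetitions, whose union $X$ has $n$ items. Put $N=\sum_i|S_i|$ and $\Delta=\max_i|S_i|$. Set $S_i$ has a positive integer weight $w_i$, and in the *unweighted* case every $w_i$ is 1. Let $W=\max_iw_i/\min_iw_i$ and $K=2+\log_2(\Delta W)$.

We write $\sigma^*$ for the minimum weight of a cover. We write $\sigma_f\le\sigma^*$ for the minimum of $\sum_iw_ix_i$ over all $x\ge0$ with $\sum_{i:u\in S_i}x_i\ge1$ for every item $u$. During a run, $C$ denotes the items covered so far.

Like Lovász [17] and Chvátal [9], we bound the weight of a cover by charging it to the items.

**LEMMA 1.** *If charges $y_u\ge0$ satisfy $\sum_{u\in S_i}y_u\le\rho w_i$ for all $i$, then $\sum_uy_u\le\rho\sigma_f$.*

**PROOF.** For an optimal $x$, we have $\sum_uy_u\le\sum_ix_i\sum_{u\in S_i}y_u\le\rho\sigma_f$. □

### 2.2 Memory and disk considerations

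We use the external memory model [1]. Memory holds $M$ words, one I/O moves a block of $B$ words, and $N\ge B$. An item, an index, a weight and $\lceil1/\varepsilon\rceil$ each fit in a word. Arithmetic on $O(1)$ words, including $\lfloor\log_2\cdot\rfloor$, takes constant time. A set is stored as a *record*, consisting of a header of $O(1)$ words followed by its items.

Until Section 5, we take $X=\{1,\dots,n\}$ and keep in memory a short *label* for each item, together with $O(K)$ blocks. DFG similarly keeps $C$ in memory and writes to logarithmically many files.

A *pass* processes a sequence of records in order. It scans each record a constant number of times, and may read and change the labels of that record's items. It may also edit the header, delete items from the record, or output the index of the set.

We keep records on stacks. With two buffer blocks per stack, $t$ one-word pushes and pops cost $O(t/B)$ I/Os in total, however they are interleaved.

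### 2.3 The price of a fixed ratio

DFG groups the sets by size into the ranges $[p^k,p^{k+1})$ and treats the groups from the top down. A set in group $k$ is taken if it has at least $p^k$ uncovered items. Otherwise its uncovered part is appended to a lower group.

The loss in its leading constant is real. Fix $p$ and let $t_k=\lceil p^k\rceil$. Arrange the items in a grid with $\Delta=t_{J+1}-1$ columns and a number of rows divisible by each of $t_0,\dots,t_J$. For each $k\le J$, partition the items in columns $t_k,\dots,t_{k+1}-1$ into decoy sets of size $t_k$. The input lists the decoys first and the rows last.

DFG takes all the decoys of group $k$, after which a row has only $t_k-1<p^k$ uncovered items. So it never takes a row, although the rows form an optimal cover. Its ratio is
$$\sum_{k=0}^J\frac{t_{k+1}-t_k}{t_k}=\frac{p-1}{\ln p}\ln\Delta-O_p(1),$$
and $(p-1)/\ln p>1$ for every $p>1$.

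## 3. OUR NEW APPROACH

### 3.1 Precision gets cheaper

DFG works to the same relative precision at every scale, so it loses the same amount at each of about $\log\Delta$ scales. Its bound on the cost of reading a set, however, is dominated by the first few scales, when the record is still long.

Once a set has halved $a$ times, it is $2^a$ times cheaper to read. Suppose that we inspect it about $2^{a/2}$ times during the next halving. Then the relative error is about $2^{-a/2}$, and so is the reading cost as a fraction of the original size. Both series converge.

Two difficulties remain. Different sets are now known to different precisions, so a coarsely tracked set may be chosen ahead of a finely tracked one. Also, the sets due for inspection must be found without touching the others. The first difficulty disappears because the condition of Lemma 1 can be checked for each set from its own schedule alone. We handle the second by nesting the schedules.

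### 3.2 The algorithm

Fix a positive even integer $q$, and put $g_a=q\,2^{\lceil a/2\rceil}$ for $a\ge0$. The *class* of $S_i$ is
$$c_i=\lfloor\log_2(|S_i|/w_i)\rfloor .$$
It is computed from the original set and never changes.

The algorithm lowers a threshold $\tau$. For an integer $k$, *phase $k$* consists of the thresholds in $[2^k,2^{k+1})$. In a phase $k\le c_i$, set $S_i$ has *age* $a=c_i-k$, and it is *due* at the thresholds
$$2^k(1+t/g_a),\qquad t=0,1,\dots,g_a-1 .$$
It is never due in a phase $k>c_i$.

- Arrange the records in a list by nonincreasing class. Set $C\leftarrow\emptyset$ and $\tau\leftarrow\infty$.
- While the list is nonempty:
  - Lower $\tau$ to the next threshold at which the first record is due.
  - *Sweep:* inspect, in list order, each record $i$ that is due at $\tau$:
    - If $|S_i\setminus C|\ge w_i\tau$, choose $S_i$ and add its items to $C$.
    - Delete the covered items from the record, and drop the record if it is empty.

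The record of $S_i$ always contains $S_i\setminus C$, so it suffices for the test. Records never change their relative order. A record is dropped, at the latest, when it is inspected with $\tau\le1/w_i$. Hence the algorithm ends with a cover.

**Example.** With $q=2$, three unweighted sets have the following schedules.

| Size | Class | Phase 5 | Phase 4 | Phase 3 | Phase 2 |
|---|---|---|---|---|---|
| 40 | 5 | 48, 32 | 28, 24, 20, 16 | 14, 12, 10, 8 | 7.5, 7, 6.5, …, 4 |
| 20 | 4 | – | 24, 16 | 14, 12, 10, 8 | 7, 6, 5, 4 |
| 10 | 3 | – | – | 12, 8 | 7, 6, 5, 4 |

While all three survive, the sweep at 28 reads the first record, the sweep at 14 reads the first two, and the sweep at 12 reads all three.

### 3.3 Analyzing the algorithm

Since $g_a$ divides $g_{a+1}$, whenever a set is due, so is every set of equal or higher class. Consequently **the due records always form a prefix of the list**, and no surviving record misses a threshold at which it is due.

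Put $\eta_{i,k}=1/g_{c_i-k}$ if $k\le c_i$, and $\eta_{i,k}=0$ otherwise. We regard a dropped record as having no items.

**PROPOSITION 1.** *Throughout a sweep at threshold $\tau$ in phase $k$, the record of every set $S_i$ has fewer than*
$$w_i\min\{2^{k+1},\ \tau(1+\eta_{i,k})\}$$
*items. The same bound therefore holds for $|S_i\setminus C|$.*

**PROOF.** If $k>c_i$, then $|S_i|<w_i2^{c_i+1}\le w_i\tau$.

Otherwise let $a=c_i-k$. Let $\tau'$ be the least number above $\tau$ of the form $2^k(1+t/g_a)$ with $t\in\{1,\dots,g_a\}$. Then $\tau'\le2^{k+1}$ and $\tau'\le\tau(1+1/g_a)$. If $\tau'=2^{c_i+1}$, then $|S_i|<w_i\tau'$ by the definition of class. In every other case $S_i$ was due at $\tau'$. So its record has either been dropped, or failed the test at $\tau'$ and been cut to fewer than $w_i\tau'$ items. □

**The approximation factor.** When a set is chosen, divide its weight equally among the items that it newly covers. An item $u$ covered at threshold $\tau$ receives a charge $y_u\le1/\tau$.

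**LEMMA 2.** *Let $u\in S_i$, and suppose that $|S_i\setminus C|\ge j\ge1$ just before the choice that covers $u$. Then*
$$y_u\le w_i\left(\frac1j+\frac{\sqrt2}{q\sqrt{j|S_i|}}\right).$$

**PROOF.** Let the choice be made at threshold $\tau$ in phase $k$. If $w_i\tau\ge j$, then $y_u\le w_i/j$. Otherwise
$$w_i2^k\le w_i\tau<j\le|S_i|<w_i2^{c_i+1}.$$
Thus $a=c_i-k\ge0$ and $j/|S_i|>2^{-a-1}$, which gives
$$\eta_{i,k}\le\frac{2^{-a/2}}q\le\frac1q\sqrt{\frac{2j}{|S_i|}} .$$
By Proposition 1, $j\le w_i\tau(1+\eta_{i,k})$. Hence $y_u\le1/\tau\le w_i(1+\eta_{i,k})/j$. □

Number the items of $S_i$ from the last covered to the first covered, breaking ties arbitrarily. Lemma 2 applies to the $j$th item with that value of $j$. The error terms add up to
$$\sum_{j=1}^{|S_i|}\frac{\sqrt2}{q\sqrt{j|S_i|}}\le\frac{2\sqrt2}q<\frac3q .\tag{1}$$
So the items of $S_i$ are charged at most $w_i(H_{|S_i|}+3/q)$. By Lemma 1, the cover has weight at most $(H_\Delta+3/q)\sigma_f$.

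**Running time.** The work is governed by the lengths of the inspected records.

**LEMMA 3.** *Summed over all inspections, the inspected records contain at most $8qN$ items.*

**PROOF.** At age $a$, set $S_i$ is inspected at most $g_a$ times. By Proposition 1, its record then has fewer than $w_i2^{c_i-a+1}\le2^{1-a}|S_i|$ items. Its total contribution is at most
$$\sum_{a\ge0}q\,2^{\lceil a/2\rceil}\,2^{1-a}|S_i|=2q|S_i|\sum_{a\ge0}2^{-\lfloor a/2\rfloor}=8q|S_i| .\qquad\square$$

Every inspected record is nonempty, and every sweep inspects the first record. So there are at most $8qN$ inspections and at most $8qN$ sweeps. Finding the next threshold and testing whether a record is due each take constant time. All the sweeps together take $O(qN)$ time.

**Memory/disk considerations.** The classes lie in a range of at most $K$ integers, which one scan determines. A second scan distributes the records by class, with one buffer per class. Partly filled buffers stay in memory. We then push the classes onto a stack, lowest first. This takes $O(N+K)$ time and $O(N/B)$ I/Os.

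A sweep pops records until it meets one that is not due. It holds the survivors on a second stack and then moves them back, which restores their order. A long record can be reread using scratch stacks. By Lemma 3 there are $O(qN)$ stack operations, and they cost $O(qN/B)$ I/Os. In particular, a short sweep does not pay for a whole block.

Taking $q=2\lceil3/(2\varepsilon)\rceil$ gives our first result.

**THEOREM 1.** *For $0<\varepsilon\le1$, the algorithm finds a cover of weight at most $(H_\Delta+\varepsilon)\sigma_f$. It uses $O(N/\varepsilon+K)$ time and $O(N/(\varepsilon B))$ I/Os, with $n$ bits and $O(K)$ blocks of memory.*

## 4. BELOW THE HARMONIC BOUND

In this section the sets are unweighted and $\Delta\ge2$. Since the loss in Theorem 1 is additive, a constant saving in the last steps can more than repay it. We use the matching step of Goldschmidt *et al.* [14], and show that about two thirds of a maximum matching is enough to obtain their saving.

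### 4.1 Finishing with a matching

The *first stage* runs the algorithm of Section 3, stopping before the first threshold below 3. As $g_a$ is even, every set with at least three items is due at $3=2(1+\frac12)$. Thus each set is left with at most two items in $U=X\setminus C$.

One pass deletes all covered items. Let $G$ be the multigraph on $U$ that has an edge for each two-item record. Form a bipartite graph $G'$ in which every $u\in U$ appears twice, as a *bidder* and as a *good*. Each edge $uv$ of $G$ joins bidder $u$ to good $v$, and bidder $v$ to good $u$. Let $\mu$ be the size of a maximum matching in $G'$.

The next lemma uses the auction of Assadi, Liu and Tarjan [4]. We include its analysis, and check that short labels suffice.

**LEMMA 4.** *For every integer $h\ge3$, a matching in $G$ of size at least $(1-2/h)\mu/3$ can be found in $O(h^2)$ passes, with labels of $O(\log h)$ bits.*

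**PROOF.** We maintain a matching $A$ of $G'$, initially empty, and a price $\pi(v)\in\{0,\dots,h\}$ for each good, initially 0. Let $\ell(u)$ be the least price of a good adjacent to bidder $u$, or $h$ if there is none. A bidder is *active* if it holds no good and $\ell(u)<h$.

A round finds a maximal matching between the active bidders and their cheapest adjacent goods. Each matched good is sold to its bidder, any previous holder loses it, and its price rises by one. We run $2h^2$ rounds.

The held goods are exactly those of positive price, so $|A|$ never decreases. The number of sales equals the total price, which is at most $h\mu$. Since prices only rise, $\pi(v)\le\ell(u)+1$ whenever $u$ holds $v$.

Fix a maximum matching of $G'$. Let $L$ be its set of bidders, and let $o(u)$ be the partner of $u\in L$. If an active bidder buys nothing in a round, then by maximality all its cheapest goods are sold, and $\ell(u)$ rises. This happens at most $h$ times per bidder. Summed over the rounds, the number of active bidders in $L$ is therefore at most $2h\mu$. So some round starts with at most $\mu/h$ of them.

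At that moment, put $z_u=h-\pi(v)$ if $u$ holds $v$, and $z_u=0$ if $u$ holds nothing. Every inactive $u\in L$ satisfies $z_u+\pi(o(u))\ge h-1$. Hence
$$h|A|=\sum_uz_u+\sum_vπ(v)\ge(h-1)\Big(1-\frac1h\Big)\mu\ge(h-2)\mu .$$

Viewed on $U$, the pairs of the final $A$ form a multigraph of maximum degree two. Each pair meets at most two others, so a maximal matching among them has size at least $|A|/3$. One pass finds such a matching.

It remains to implement a round. The label of $u$ stores $\pi(u)$, $\ell(u)$, whether bidder $u$ holds a good, and whether good $u$ has been sold in this round. The pairs of $A$ are flagged in the record headers. A first pass resets $\ell$ and the sale bits, and a second computes $\ell$. A third makes the sales greedily, skipping goods already sold in this round. A fourth unflags each old pair whose good was resold, and marks its bidder as holding nothing. □

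The *second stage* chooses the sets of this matching. In one more pass, it chooses each set that still has an uncovered item when its turn comes. The number of sets that it adds is at most
$$|U|-\Big(1-\frac2h\Big)\frac\mu3 .\tag{2}$$

### 4.2 Analyzing the two stages

**THEOREM 2.** *Fix $\varepsilon>0$. On unweighted instances with $\Delta\ge2$, the two-stage algorithm, with suitable constants $q$ and $h$, finds a cover of size at most*
$$\min\Big\{\big(H_\Delta-\tfrac16+\varepsilon\big)\sigma_f,\ \ (\ln n-\ln\ln n+3)\,\sigma^*\Big\}.$$
*It uses $O(N)$ time and $O(N/B)$ I/Os, with $O(n)$ bits and $O(\log\Delta)$ blocks of memory.*

The ratio in the abstract is the case $\varepsilon=1/42$.

**PROOF.** Let $q=h$ be the least even integer that is at least $\max\{18,5/\varepsilon\}$. The resource bounds follow from Section 3.3 and Lemma 4.

*The bound in terms of $\Delta$.* Items covered in the first stage keep their charges, each of which is at most $1/3$.

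By König's theorem, $G'$ has an independent set of size $2|U|-\mu$. For $u\in U$, let $\beta_u\in\{0,\frac12,1\}$ be half the number of copies of $u$ in that set. Then $\sum_u\beta_u=|U|-\mu/2$, and $\beta_u+\beta_v\le1$ for every edge $uv$ of $G$. Give each $u\in U$ the charge
$$y_u=\tfrac13+\tfrac23\beta_u .$$
These charges sum to $|U|-\mu/3$. Also $\mu\le|U|\le2\sigma_f$, since each set has at most two items in $U$. By (2), the cover has size at most
$$\sum_{u\in X}y_u+\frac4{3h}\sigma_f .$$

Fix a set $S_i$ and let $b=|S_i\cap U|$. Number its items starting with those in $U$, and continuing from the last covered to the first covered. The items in positions 1 and 2 together receive at most
$$\tfrac13+\tfrac13\quad(b=0),\qquad 1+\tfrac13\quad(b=1),\qquad\tfrac23+\tfrac23\quad(b=2).$$
By Lemma 2 and (1), the remaining items receive at most $H_\Delta-\frac32+\frac3q$. So the total charge on $S_i$ is at most $H_\Delta-\frac16+\frac3q$. Since $\frac3q+\frac4{3h}\le\varepsilon$, Lemma 1 gives the first bound.

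*The bound in terms of $n$.* As in Slavík's result for exact greedy [19], the saving comes from the fact that choices are discrete.

Write $\sigma=\sigma^*$, and let $\bar\eta_k$ be the average of $\eta_{i,k}$ over the sets of an optimal cover. Then
$$\sum_k\bar\eta_k\le\sum_{a\ge0}\frac1{g_a}=\frac3q .$$
By Proposition 1, during a sweep at threshold $\tau$ in phase $k$,
$$|X\setminus C|<\sigma\min\{2^{k+1},\ \tau(1+\bar\eta_k)\}.$$
Each choice covers at least $\tau\ge2^k$ new items. So phase $k$ makes at most $2\sigma$ choices, and each covers a fraction $f\ge(1-\bar\eta_k)/\sigma$ of the uncovered items. If $f<1$, the choice reduces $\ln|X\setminus C|$ by
$$-\ln(1-f)\ge f+\frac{f^2}2\ge(1-2\bar\eta_k)\,\frac{2\sigma+1}{2\sigma^2}.$$
Let $T$ be the number of first-stage choices that leave at least $\sigma$ items uncovered. Summing over these choices gives
$$\ln\frac n\sigma\ge\Big(T-\frac{12\sigma}q\Big)\frac{2\sigma+1}{2\sigma^2}.$$

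After these $T$ choices, either the first stage makes no further choice, in which case at most $2\sigma$ items are uncovered, or its next choice leaves fewer than $\sigma$. Every chosen set covers a new item, so at most $2\sigma$ further sets are chosen. With $z=2\sigma+1$, the ratio is at most
$$\Big(1-\frac1z\Big)\ln\frac n\sigma+2+\frac{12}q=\ln n-\Big(\ln z+\frac{\ln n}z\Big)+\ln\frac z\sigma+\frac{\ln\sigma}z+2+\frac{12}q .$$
The term $\ln z+(\ln n)/z$ is minimized at $z=\ln n$, so it is at least $\ln\ln n+1$. Moreover $z/\sigma\le3$, $(\ln\sigma)/z\le1/(2e)$ and $12/q\le2/3$. The ratio is thus at most
$$\ln n-\ln\ln n-1+\ln3+\frac1{2e}+2+\frac23<\ln n-\ln\ln n+3 .\qquad\square$$

No constant larger than $\frac16$ can hold relative to $\sigma_f$ for all $\Delta\ge2$. The three edges of a triangle have $\sigma^*/\sigma_f=\frac43=H_2-\frac16$.

## 5. WHEN THE ITEMS DO NOT FIT IN MEMORY

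We now treat items as keys that can only be copied and compared. The algorithm is given an upper bound $n$ on the number of distinct items. Recall that $\lambda=\max\{1,\log_{M/B}(n/B)\}$.

### 5.1 Keeping the labels on disk

We use two standard results, valid when $M/B$ is at least a suitable constant. Sorting $V$ keys takes $O(\lceil V/B\rceil\max\{1,\log_{M/B}(V/B)\})$ I/Os [1]. The same bound holds for $V$ insertions and minimum-deletions on an initially empty priority queue [2]. Both methods are deterministic and comparison-based.

The next lemma applies time-forward processing [2, 8] to pieces of size $O(n)$.

**LEMMA 5.** *Suppose that a table lists the labels of $r$ items, and that all other items have a common default label. A pass over records containing $V$ items in total can be carried out, and the table updated, in $O(\lambda\lceil(r+V)/B\rceil)$ I/Os.*

**PROOF.** If $n\le B$, keep the table in memory. Otherwise sort the table, and cut the sequence into chunks of whole records. Each chunk has between $n$ and $2n$ item occurrences, except that the last may have fewer. This is possible because a record has at most $n$ items.

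For each chunk in turn, sort its occurrences by item and then by position. Attach to each occurrence the position of the next occurrence of the same item in the chunk. By merging with the table, insert the label of each item into a priority queue, keyed by the item's first position. Then restore the original order.

Now process the records in order. An item occurs at most once in a record, so the labels that the current record needs are all in the queue, and they have the smallest keys. Extract them and process the record. Reinsert each resulting label under the next position of its item. If there is none, write the label to an update file. At the end of the chunk, sort this file and merge it into the table.

The table never has more than $\min\{n,r+V\}$ entries, and each sort or queue involves $O(n)$ keys. So a chunk other than the last costs $O(\lambda n/B)$ I/Os, and there are at most $V/n$ of these. The last costs $O(\lambda\lceil(r+V)/B\rceil)$. □

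We cannot afford a full table in every sweep, because there may be many short sweeps. The prefix property lets each sweep build a table of its own.

**THEOREM 3.** *Fix $\varepsilon>0$, and suppose that $M\ge c_0KB$ for a sufficiently large constant $c_0$. The approximation guarantees of Theorems 1 and 2, for their respective instances, are achieved by deterministic comparison-based algorithms using $O(\lambda N/B)$ I/Os.*

**PROOF.** Group the records by class as before. In one pass, with labels "seen" and "unseen," flag the first occurrence of each item in the list as its *anchor*. We maintain the following invariant between sweeps:

> An item is uncovered if and only if its anchor is still in the list.

Consider a sweep whose prefix contains $V$ occurrences. Build a table from the anchors in this prefix, labeled "uncovered," and let the default label be "covered." The list is never reordered, so an uncovered item that occurs in the prefix has its anchor there. The table is therefore correct for every item that the sweep meets.

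Perform the sweep by Lemma 5. Then make a second pass over the prefix, deleting all covered items and dropping empty records. Each newly covered item had its anchor in the prefix, and no uncovered item is deleted. So the invariant is restored. The extra deletions only shorten records, and each record still contains $S_i\setminus C$, so the analysis of Section 3.3 remains valid.

If $V\ge B$, this costs $O(\lambda V/B)$ I/Os. If $V<B$, we do it in memory and pay only for the stack operations. By Lemma 3, the total is $O(\lambda qN/B)$.

For the second stage, build one table from all the remaining anchors. Its $O(h^2)$ passes cost $O(\lambda N/B)$ I/Os each. □

### 5.2 A matching lower bound

In the *comparison model*, items are real numbers. They may be moved and copied, and two items in memory may be compared, with outcome $<$, $=$ or $>$. A block holds at most $B$ items, and memory holds at most $M\ge2B$. The input starts on disk. All other storage and computation are free.

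The hard instances are instances of approximate duplicate removal. We adapt the counting method of Aggarwal and Vitter [1], which Arge, Knudsen and Larsen [3] extended to exact duplicate removal.

**THEOREM 4.** *Let $n\ge4$, $\alpha\ge1$ and $N\ge4\alpha n\log_2n$. Consider a possibly randomized algorithm in the comparison model. Suppose that on every unweighted instance of size $N$ with at most $n$ items, it always outputs a cover, of expected size at most $\alpha\sigma^*$. Then on some such instance it makes $\Omega(\lambda N/B)$ I/Os in expectation.*

**PROOF.** Let $T$ be the worst-case expected number of I/Os. Consider the $(n-1)^N$ inputs consisting of $N$ singleton sets with values in $\{1,\dots,n-1\}$. By Markov's inequality and averaging, we can fix the random choices so that at least half of these inputs are *good*: the run makes at most $4T$ I/Os and outputs at most $4\alpha n$ sets.

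For a good run, join two sets if copies of their items were compared and found equal. Every component of this graph contains an output set. Otherwise, add $\frac12$ to the values in a component that has none. No comparison changes its outcome, so the output is the same. Yet the new instance has at most $n$ items, and one of them is left uncovered.

There are thus at most $4\alpha n\le N/2$ components. A set that is never read is a component by itself, so $4TB\ge N/2$. This proves the theorem when $n<64B$, since then $\lambda\le6$.

For larger $n$, define the *transcript* of a run to consist of the order, with ties, of the items in each input block, and of the items in memory after each read. The transcript determines the run, and hence the components. So it is shared by at most $(n-1)^{4\alpha n}\le2^N$ good inputs.

There are at most $B^N$ possibilities for the orders within the input blocks. When a block is read, the transcript so far determines both its internal order and that of memory. The items of the block are placed, monotonically, among at most $2M+1$ values and gaps. This can be done in at most $\binom{2M+B}B\le(3eM/B)^B$ ways. Counting good inputs gives
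$$\tfrac12(n-1)^N\le2^NB^N(3eM/B)^{4TB},$$
and therefore
$$T\ge\frac N{4B}\cdot\frac{\log(n/(8B))}{\log(3eM/B)} .$$
For $n\ge64B$, this is $\Omega(\frac NB\log_{M/B}\frac nB)$. Together with $4TB\ge N/2$, it proves the claim. □

## 6. EXTENSIONS

**Very few buffers.** The $O(K)$ buffers serve only to group the records by class, which can also be done by sorting. For fixed $\varepsilon$, both guarantees can therefore be achieved deterministically within the I/O cost of sorting $N$ words, as soon as $M/B$ exceeds a constant. This holds for any range of one-word weights.

**Stopping early.** In the unweighted case, every prefix of the output of Section 3 is useful. Let $Y$ be the largest number of items that $r$ sets can cover, and define $\bar\eta_k$ by averaging over those $r$ sets. By Proposition 1, the gap $Y-|C|$ is less than $r\min\{2^{k+1},\tau(1+\bar\eta_k)\}$. While the gap is positive, phase $k$ makes at most $2r$ choices, and each multiplies the gap by at most $e^{-(1-\bar\eta_k)/r}$. So the first $t$ chosen sets cover at least $(1-e^{6/q-t/r})Y$ items, simultaneously for all $r$ and $t$.

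## 7. CONCLUDING REMARKS

With a few bits of memory per item and logarithmically many buffers, an unweighted cover that beats the harmonic bound costs only a constant factor more than reading the data. The idea is to spend part of what is saved on a shrinking record on inspecting it more often.

Our results are worst-case bounds, and we report no experiments. The algorithm of Section 3 is simple and has modest constants, whereas the matching stage has large ones. Two questions remain open here. Can the ratios of local search [12, 13] be reached in $O(N/B)$ I/Os? Can the additive $\varepsilon$ be removed for weighted sets at that cost?
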